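# On the Approximation Rate of Looped Transformers: A Short Proof via Counting and the Tent Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A Looped Transformer applies one block of fixed size many times. Xu and Sato bounded its error on continuous permutation-equivariant functions in terms of the number of loops and three moduli of continuity. We give a short, self-contained proof of their theorem. The whole network consists of one sum over the tokens and seven update rules, and the only lemma is an elementary property of the tent map. The proof needs no hardmax approximation, dummy indices or interpolation, and repeated tokens require no special treatment. It meets the original bound on bit complexity, uses a smaller block, and removes the token modulus, the contextual modulus and the weight-magnitude term from the error.

## 1. Introduction

Transformers (Vaswani et al., 2017) usually gain depth by adding layers with new parameters. Looped Transformers reuse a single block instead (Dehghani et al., 2019), and can thereby execute iterative programs at a fixed model size (Giannou et al., 2023).

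Xu and Sato (2025) showed that looping also suffices for function approximation. One block, whose size depends only on the token dimension, can approximate any continuous permutation-equivariant function at an explicit rate in the number of loops. Their proof assigns an integer ID to each token in its context and then looks up the output in a table.

Two choices account for much of the length of that proof. First, the table is stored through its increments. Consecutive IDs must therefore have nearby outputs, which calls for dummy IDs, interpolation and two additional moduli of continuity. Second, the tokens are sorted by repeatedly selecting the largest. This calls for a comparison of softmax with hardmax, and for discarding inputs with repeated token IDs. We replace both choices.

This paper makes two contributions:

- We prove the theorem of Xu and Sato with one explicit block. It sorts by counting, which softmax attention does exactly, and reads the table from an orbit of the tent map, which allows the entries to come in any order.
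- The same argument gives a stronger statement, with one modulus of continuity, one attention head and explicit constants in the error.

## 2. Background

We fix the model, which is that of Xu and Sato (2025), and then describe the earlier work on which the proof draws.

**Notations:** A sequence of $N$ tokens is a matrix $\mathbf X$ with columns $\mathbf X_{:,n}$. Matrix norms are entry-wise. We fix $p\in[1,\infty)$ and put $\|f\|_{L^p}=(\int\|f(\mathbf X)\|_p^p\,d\mathbf X)^{1/p}$, where the integral is over $[0,1]^{d\times N}$. The ReLU function is $\sigma$, and $F^{\circ r}$ is the $r$-fold iterate of $F$.

### 2.1. Transformer Architecture

A block with embedding dimension $m$, $h$ heads of size $s$, and width $q$ is the map $\mathrm{TF}=(\mathrm{id}+\mathrm{FF})\circ(\mathrm{id}+\mathrm{Attn})$ on $\mathbb R^{m\times N}$, where

$$
\mathrm{Attn}(\mathbf X)=\sum_{i=1}^h \mathbf W_O^i\mathbf W_V^i\mathbf X\,\operatorname{softmax}\big[(\mathbf W_K^i\mathbf X)^\top\mathbf W_Q^i\mathbf X\big],
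\qquad
\mathrm{FF}(\mathbf x)=\mathbf W_2\,\sigma(\mathbf W_1\mathbf x+\mathbf b_1)+\mathbf b_2 .
$$

Here $\mathbf W_V^i,\mathbf W_K^i,\mathbf W_Q^i,(\mathbf W_O^i)^\top\in\mathbb R^{s\times m}$ and $\mathbf W_1,\mathbf W_2^\top\in\mathbb R^{q\times m}$. Both softmax and $\mathrm{FF}$ act column by column.

### 2.2. Looped Transformer

A Looped Transformer with $r$ loops is a map

$$
\tilde f=\mathcal L_2\circ \mathrm{TF}^{\circ r}\circ\mathcal L_1,
$$

where the affine maps $\mathcal L_1:\mathbb R^d\to\mathbb R^m$ and $\mathcal L_2:\mathbb R^m\to\mathbb R^d$ act on each token. Its *bit complexity* is the length of the longest binary representation among its parameters.

### 2.3. Theoretical Analysis on Expressive Power

Table 1 compares our argument with the original, which is the only earlier proof of the theorem that we know. We keep its outline of quantization, contextual mapping and table lookup, and its use of sorted token IDs as the digits of an integer. No result cited below is assumed in our proof.

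*Table 1. The two proofs.*

| | Xu and Sato (2025) | This paper |
|---|---|---|
| Quantization | Sum of weighted rectangular functions | Count of thresholds passed |
| Attention | Hardmax, then a softmax error analysis | An exact sum |
| Repeated token IDs | Discarded | Covered |
| Order of the table | Dummy IDs and interpolation | Irrelevant |
| Lookup | Bit extraction of increments, with loop unrolling | Iteration of the tent map |
| Joining the steps | States copied by impulse gates | Shared registers |
| Dimension, width, heads | $17d+9,\ 49d+25,\ 2$ | $2d+6,\ 9d+11,\ 1$ |

**Universality of Transformers.** The three-step outline goes back to Yun et al. (2020), and the language of IDs to Kim et al. (2023). Summing over tokens is the principle of Deep Sets (Zaheer et al., 2017). Alberti et al. (2023) realize such sums by attention, and Siegel et al. (2026) obtain approximation rates in this way. These networks grow with the accuracy or with the amount of data.

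**Weight-Tied Networks.** Zhang et al. (2023) obtained rates for an iterated ReLU network using bit extraction (Bartlett et al., 1998). Sharp rates for looped ReLU networks are given by Liang and Chen (2026) and Huang et al. (2026). These models have no attention. Tian and Shen (2026) treat scalar Hölder targets with Looped Transformers that have position-dependent embeddings, auxiliary tokens and a readout of the whole state. None of those features is available in the model above.

**Tables Stored in Orbits.** Piantadosi (2018) and Boué (2019) fit arbitrary finite data by the orbit of one number under a chaotic map. Lemma A.2 is the tent-map form of this standard fact. The ReLU realization of the tent map is familiar from Telgarsky (2016), and Huang et al. (2026, Appendix C) use its orbits for qualitative approximation by ReLU recurrences.

What we add is a counting procedure that computes contextual IDs within a block of fixed size, and the use of such an ID as the *starting time* of an orbit.

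## 3. Approximation Rate Analysis

After the definitions, we state the results in Section 3.3 and explain the construction in Section 3.4.

### 3.1. Preliminaries

**Definition 3.1** (Yun et al., 2020). The class $\mathcal F_{\mathrm{PE}}$ consists of the continuous maps $f:[0,1]^{d\times N}\to\mathbb R^{d\times N}$ with $f(\mathbf X\mathbf P)=f(\mathbf X)\mathbf P$ for every permutation matrix $\mathbf P$.

Throughout, $B$ is the least positive integer with $|f(\mathbf X)_{i,n}|\le B$ for all $\mathbf X$, $i$ and $n$.

### 3.2. Definition of the Moduli of Continuity

**Definition 3.2** (Xu and Sato, 2025). The modulus of sequence continuity is

$$
\omega_f(\delta)=\sup\{\|f(\mathbf X)-f(\mathbf X')\|_p:\ \|\mathbf X-\mathbf X'\|_2\le\delta\}.
$$

The moduli $\omega_f^{\mathrm{tok}}(\delta)$ and $\omega_f^{\mathrm{cont}}(\delta)$ are suprema of $\|f(\mathbf X)_{:,n}-f(\mathbf X')_{:,n}\|_p$ over $n$ and over pairs with $\|\mathbf X-\mathbf X'\|_2\le\delta$. For $\omega_f^{\mathrm{tok}}$ the two inputs must agree outside column $n$. For $\omega_f^{\mathrm{cont}}$ they must agree in column $n$.

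### 3.3. Main Result

The theorem to be proved is the following.

**Theorem 3.3** (Xu and Sato, 2025, Theorem 3.6). *Let $f\in\mathcal F_{\mathrm{PE}}$, let $r>N$, and put*

$$
\delta=\big((r-N)/2\big)^{-1/((N+1)d+1)}.
$$

*Some Looped Transformer $\tilde f$ with $r$ loops, dimension $17d+9$, two heads of size $1$, width $49d+25$ and bit complexity $\mathcal O(\delta^{-(N+1)d})$ satisfies*

$$
\begin{aligned}
\|\tilde f-f\|_{L^p}\le{}&(Nd)^{1/p}\big(\omega_f^{\mathrm{tok}}(\delta\sqrt d)+\omega_f^{\mathrm{cont}}(\delta\sqrt{Nd})\big)+\omega_f(\delta\sqrt{Nd})\\
&+\mathcal O(N^{2/p}\delta^{d/p})+\mathcal O\big(((M\delta)^{-1}dN)^{1/p}\big),
\end{aligned}
$$

*where $M$ is the largest absolute value of a parameter of $\tilde f$.*

In the original proof, the last two terms account for discarded sets of inputs, so their constants scale with the size of $f$. We make this dependence explicit and prove a stronger bound.

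**Theorem 3.4.** *For $f$, $r$ and $\delta$ as above, some Looped Transformer $\tilde f$ with $r$ loops, dimension $2d+6$, one head of size $1$, width $9d+11$ and bit complexity $\mathcal O(\delta^{-(N+1)d})$ satisfies*

$$
\|\tilde f-f\|_{L^p}\le\omega_f(\delta\sqrt{Nd})+6B\,N^{2/p}\delta^{d/p}.
$$

Theorem 3.3 follows by padding the coordinates, heads and hidden units with zeros, since the omitted error terms are nonnegative. Letting $r\to\infty$ recovers universality.

**Corollary 3.5** (Universality). *Looped Transformers with dimension $2d+6$, one head of size $1$ and width $9d+11$ approximate every $f\in\mathcal F_{\mathrm{PE}}$ arbitrarily well in $L^p$.*

The proof also shows the following (see Section A.2).

- The term involving $M$ is removed with moderate weights: $M\le2\max\{r,B\}$ whenever $\delta<1/2$. The original construction also has weights of order $r$, in the gate that copies a contextual token ID.
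- A finer grid improves the exponent. For Lipschitz $f$ and fixed $N,d,p$, the same block attains error $\mathcal O((\log r/r)^{1/(Nd)})$ with bit complexity $\mathcal O(r)$.

### 3.4. Proof Sketch

The complete proof is in Appendix A. Divide $[0,1]^d$ into $Q=K^d$ equal cubes, and let every token carry a clock $t=1,2,\dots,r$.

**Step 1. Token-wise Quantization.** The integer $\lfloor Kx_i\rfloor$ is the number of times $t\ge1$ with $t\le Kx_i$. Counting these times gives each token the number $z$ of its cube, which is its *token ID*.

**Step 2. Contextual Mapping.** As in counting sort, the values $j=0,\dots,Q-1$ are called in turn, one every $N$ loops. The tokens with ID $j$ answer, and uniform attention counts the answers. Each token writes down the digit $j$ once for every answer other than its own. The resulting $N-1$ digits, followed by $z$, form its *contextual token ID* $k<Q^N$. By equivariance, $k$ determines the desired output on the quantized input.

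**Step 3. Function Value Mapping.** Let $T$ be the tent map. For each output coordinate there is a number $\theta$ such that $T^{\circ bk}(\theta)$ is within $2^{-b}$ of the $k$-th rescaled table entry, for every $k$. A register is fed through $T$ in every loop. It rests at the fixed point $0$ until exactly $bk$ loops remain, when $\theta$ is added to it. It therefore ends at $T^{\circ bk}(\theta)$.

## 4. Conclusion

The approximation theorem for Looped Transformers follows from counting and one property of the tent map. Attention is needed only to add one number across the tokens, and continuity is used only to bound $f$ and to compare it with its values at the centers of the cubes. Like the original, the construction stores a table in long weights and assumes exact arithmetic, so it concerns expressive power and makes no claim about training.

## A. Proofs for Theorem 3.4

We first leave the grid size $K$ and the precision $b$ free. They are chosen in Section A.2, and the one lemma is proved in Section A.3.

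**Theorem A.1.** *Let $f\in\mathcal F_{\mathrm{PE}}$, let $K,b,r$ be positive integers, and put $Q=K^d$. Suppose that*

$$
r\ge K+NQ+b(Q^N-1). \tag{1}
$$

*Then some Looped Transformer $\tilde f$ with $r$ loops, dimension $2d+6$, one head of size $1$ and width $9d+11$ satisfies*

$$
\|\tilde f-f\|_{L^p}\le\omega_f\Big(\frac{\sqrt{Nd}}{2K}\Big)+6B\,(N^2d^2\,2^{-b})^{1/p}.
$$

*Its parameters are integer multiples of $2^{-bQ^N}$, of absolute value at most $\max\{2r,K2^b,2B\}$.*

### A.1. Proof of Theorem A.1

**The Table.** Ignoring a null set, take $\mathbf X\in[0,1)^{d\times N}$. Token $n$ lies in the grid cube of side $1/K$ with number

$$
z_n=\sum_{i=1}^d K^{i-1}\lfloor K\mathbf X_{i,n}\rfloor\in\{0,\dots,Q-1\}.
$$

Let $\bar{\mathbf X}$ be obtained by moving each token to the center of its cube. Let $k_n$ be the integer whose $N$ digits in base $Q$, most significant first, are the numbers $z_{n'}$ with $n'\ne n$ in nondecreasing order, followed by $z_n$. (If $Q=1$, all digits are $0$.)

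For $0\le k<Q^N$, let $\hat{\mathbf X}_k$ have as its columns the centers of the cubes numbered by the $N$ digits of $k$, in order, and put $\mathbf y_k=f(\hat{\mathbf X}_k)_{:,N}$. The matrix $\hat{\mathbf X}_{k_n}$ is a column permutation of $\bar{\mathbf X}$ that places column $n$ last. Hence equivariance gives

$$
\mathbf y_{k_n}=f(\bar{\mathbf X})_{:,n}. \tag{2}
$$

Let $T(u)=1-|2u-1|$ be the tent map on $[0,1]$. For each $i$, apply Lemma A.2 to the numbers $((\mathbf y_k)_i+B)/(2B)\in[0,1]$. It gives $\theta_i\in[0,1]$, an integer multiple of $2^{-bQ^N}$, with

$$
\big|2B\,T^{\circ bk}(\theta_i)-B-(\mathbf y_k)_i\big|\le2B\,2^{-b}\qquad(0\le k<Q^N). \tag{3}
$$

**A Single Transformer Layer.** We use two combinations of ReLUs. The closed forms on the right hold for $w\ge0$.

$$
\begin{aligned}
\operatorname{ramp}(\xi;w)&:=\sigma(\xi)-\sigma(\xi-w)=\min\{\max\{\xi,0\},w\},\\
\operatorname{hat}(\xi;w)&:=\sigma(\xi+w)-2\sigma(\xi)+\sigma(\xi-w)=\max\{w-|\xi|,0\}.
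\end{aligned}
$$

If $\xi$ is an integer and $0\le w\le1$, then $\operatorname{hat}(\xi;w)$ equals $w$ for $\xi=0$ and vanishes otherwise. Also $\operatorname{hat}(2u-1;1)=T(u)$ on $[0,1]$.

Each token has $2d+6$ coordinates, which we call registers. They are the input $\mathbf x\in\mathbb R^d$, the output $\mathbf u\in\mathbb R^d$, the clock $t$, the token ID $z$, the ID being called $g$, the answer $v$, the count $c$, and the digits written so far $a$. The map $\mathcal L_1$ loads the token into $\mathbf x$, sets $t=1$, and sets all other registers to $0$. The map $\mathcal L_2$ returns $(2Bu_i-B)_{i=1}^d$.

Take $\mathbf W_K=\mathbf W_Q=0$, so that every softmax weight is exactly $1/N$. Take $\mathbf W_V=\mathbf e_v^\top$ and $\mathbf W_O=N\mathbf e_c$, where $\mathbf e_v$ and $\mathbf e_c$ are the coordinate vectors of $v$ and $c$. Then $\mathrm{id}+\mathrm{Attn}$ performs, in every token, the single update

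$$
c\leftarrow c+\sum_{n=1}^N v_n ,
$$

where $v_n$ is the register $v$ of token $n$. Next, $\mathrm{id}+\mathrm{FF}$ keeps $\mathbf x$ and performs the following updates simultaneously:

$$t\leftarrow t+1, \tag{4}$$

$$z\leftarrow z+\sum_{i=1}^dK^{i-1}\operatorname{ramp}\big(2^b(Kx_i-t);\,1\big), \tag{5}$$

$$g\leftarrow g+\operatorname{hat}\big(t-K-N(g+1);\,1\big), \tag{6}$$

$$v\leftarrow\operatorname{hat}\big(t-K-Nz;\,1\big), \tag{7}$$

$$c\leftarrow\sigma(c-v-1), \tag{8}$$

$$a\leftarrow a+\operatorname{ramp}\big(Q^N(c-v);\,(Q-1)a+g\big), \tag{9}$$

$$u_i\leftarrow\operatorname{hat}(2u_i-1;\,1)+\operatorname{hat}\big(t+b(Qa+z)-r;\,\theta_i\big). \tag{10}$$

Every ReLU here is applied to an affine function of the registers, so one hidden layer suffices. The skip connection supplies the old values of $t,z,g,a$. For each overwritten register $v,c,u_i$, one more unit $-\sigma(\cdot)$ cancels the skip connection. By induction, all registers stay nonnegative on every input, so this cancellation is exact and the closed forms apply. In particular, $0\le u_i\le2$ on every input.

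Rules (5)–(10) use $2d+3+4+2+2+7d=9d+11$ hidden units. All parameters are integers except the biases $-r\pm\theta_i$. Their absolute values are at most $\max\{2r,K2^b,2B\}$, because (1) gives $K+N\le r$, $Q^N\le r$ and $bQ\le\max\{2r,2^b\}$.

Call $\mathbf X$ *good* if the fractional part of every $K\mathbf X_{i,n}$ is at least $2^{-b}$. The remaining inputs have measure at most $Nd\,2^{-b}$. In Steps 1–3 we fix a good input and follow token $n$. We say that a register *reads* the value with which it enters the feed-forward layer. Thus the clock reads $t$ in loop $t$.

**Step 1. Token-wise Quantization.** Since the input is good, the $i$-th ramp in (5) equals $1$ when $t\le\lfloor Kx_i\rfloor$ and $0$ otherwise. Hence $z$ is a nondecreasing integer, and it reads $z_n$ from loop $K$ on.

**Step 2. Contextual Mapping.** Put $t_j=K+Nj$, and call the $N$ loops $t_j+1,\dots,t_{j+1}$ *round $j$*. Rule (6) increments $g$ exactly in loops $t_1,t_2,\dots$, so $g$ reads $j$ throughout round $j$. The argument of the hat in (7) is a negative integer before loop $K$ and equals $t-t_{z_n}$ from then on. So $v$ reads $1$ in the first loop of round $z_n$, and $0$ in every other loop. As this applies to all tokens, $c=a=0$ until round $0$ begins.

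Let $\mu_j\le N-1$ be the number of tokens $n'\ne n$ with $z_{n'}=j$. Suppose that $c=0$ when round $j$ begins. In its first loop, attention counts the tokens with ID $j$, so $c-v$ reads $\mu_j$. For the rest of the round, every token reads $v=0$. By (8), the values of $c-v$ in the $N$ loops of the round are therefore

$$
\max\{\mu_j-\ell,0\},\qquad \ell=0,\dots,N-1 .
$$

Exactly $\mu_j$ of these are positive, and the last is zero. Thus $c=0$ when the next round begins, and by induction this description holds in every round.

When $c-v=0$, rule (9) leaves $a$ unchanged. When $c-v\ge1$, it replaces $a$ by $Qa+j$, provided that $Qa+j\le Q^N$. In other words, it appends the digit $j$. Since $\mu_j=0$ for $j\ge Q$ and $\sum_j\mu_j=N-1$, only $N-1$ digits are appended in all, each less than $Q$. So the proviso holds each time.

Hence $a$ is a nondecreasing integer that collects the IDs of the other tokens in sorted order, with multiplicity. It is complete before the last loop of round $Q-1$. Therefore $Qa+z$ reads $k_n$ from loop $t_Q=K+NQ$ on.

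**Step 3. Function Value Mapping.** The integer $t+b(Qa+z)$ increases strictly from loop to loop, so it equals $r$ at most once. By (1) we have $t_Q\le r-bk_n\le r$, so it does equal $r$ in loop $r-bk_n$. The second term of (10) is therefore $\theta_i$ in that loop and $0$ in all others.

Because $T(0)=0$, the register $u_i$ stays at $0$ until that loop, which sets it to $\theta_i$. The remaining $bk_n$ loops apply $T$, so its final value is $T^{\circ bk_n}(\theta_i)$. By (2) and (3),

$$
\big|\tilde f(\mathbf X)_{i,n}-f(\bar{\mathbf X})_{i,n}\big|\le2B\,2^{-b}\qquad\text{for every good }\mathbf X. \tag{11}
$$

**Deriving Approximation Error.** On the remaining inputs, the left side of (11) is at most $4B$, because $0\le u_i\le2$. With $\bar f(\mathbf X)=f(\bar{\mathbf X})$, it follows that

$$
\|\tilde f-\bar f\|_{L^p}\le(Nd)^{1/p}\Big(2B\,2^{-b}+4B\,(Nd\,2^{-b})^{1/p}\Big)\le6B\,(N^2d^2\,2^{-b})^{1/p}.
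$$

Moreover $\|\mathbf X-\bar{\mathbf X}\|_2\le\sqrt{Nd}/(2K)$, so $\|\bar f-f\|_{L^p}\le\omega_f(\sqrt{Nd}/(2K))$. Adding the two bounds proves the theorem. ∎

### A.2. Proof of Theorem 3.4

Put $D=\delta^{-d}$, so that $r=N+2D^{N+1}/\delta$. Let $K=\lceil1/(2\delta)\rceil$, and let $b$ be the least positive integer with $2^b\ge d^2D$. Then $1/(2K)\le\delta$ and $d^2\,2^{-b}\le\delta^d$, so the error in Theorem A.1 is at most

$$
\omega_f(\delta\sqrt{Nd})+6B\,N^{2/p}\delta^{d/p}.
$$

It remains to check (1) and the bit complexity.

If $\delta\ge1/2$, then $K=Q=1$, and (1) is the hypothesis $r\ge N+1$. This case covers finitely many $r$, so it does not affect the order of the bit complexity.

If $\delta<1/2$, then $2\le K\le1/\delta$ and $2^d\le Q\le D$. From $d^2\le2^{d+1}$ we get $2^b\le2d^2D\le4D^2$, and hence $b\le2+2\log_2D\le2D$. Since $N\le Q^{N-1}$,

$$
K+NQ+b(Q^N-1)\le(b+2)Q^N\le3D^{N+1}\le r, \tag{12}
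$$

which is (1). Also $K2^b\le4D^2/\delta\le2r$. Every parameter therefore has absolute value at most $2\max\{r,B\}$ and at most $bQ^N\le2D^{N+1}$ binary places. The bit complexity is at most

$$
2\delta^{-(N+1)d}+\mathcal O(\log(rB))=\mathcal O(\delta^{-(N+1)d}).
$$

This proves Theorem 3.4, and with it Theorem 3.3. ∎

*Remark.* Two other choices of $K$ and $b$ are admissible for all large $r$. Adding $\lceil p\log_2(6B)\rceil$ to $b$ replaces the constant $6B$ by $1$, and (1) still holds because $r\ge4D^{N+1}$. Alternatively, take $b=\lceil p\log_2r\rceil$ and $K=\lfloor(r/(b+2))^{1/(Nd)}\rfloor$. The first inequality in (12) needs only $K\ge2$, so it again gives (1). Theorem A.1 then yields the Lipschitz rate stated in Section 3.3.

### A.3. Storing a Table in an Orbit of the Tent Map

**Lemma A.2.** *Let $b\ge1$ be an integer and let $y_0,\dots,y_{L-1}\in[0,1]$. There is an integer multiple $\theta\in[0,1]$ of $2^{-bL}$ such that $|T^{\circ bk}(\theta)-y_k|\le2^{-b}$ for $0\le k<L$.*

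*Proof.* The map $T$ sends each half of $[0,1]$ affinely onto $[0,1]$. Hence $T^{\circ b}$ sends each interval $I_j=[j2^{-b},(j+1)2^{-b}]$, for $0\le j<2^b$, affinely onto $[0,1]$.

We use induction on $L$, taking $\theta=0$ for $L=0$. Let $\theta'$ be the number obtained for $y_1,\dots,y_{L-1}$, and choose $I_j$ containing $y_0$. Let $\theta$ be the point of $I_j$ with $T^{\circ b}(\theta)=\theta'$. It equals $2^{-b}(j+\theta')$ or $2^{-b}(j+1-\theta')$, so it is an integer multiple of $2^{-bL}$. The inequality for $k=0$ holds because $\theta,y_0\in I_j$, and those for $k\ge1$ are inherited from $\theta'$. ∎
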